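# A SHORT PROOF OF THE EX-POST BOUND ON THE GREEDY HEURISTIC FOR THE K-FACILITY LOCATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thizy bounded the gap between the greedy solution of the K-facility location problem and its linear relaxation in terms of the gains recorded by the heuristic. We prove this bound by computing the area under a staircase in two ways. The proof covers arbitrary revenues and fixed costs, with at most or exactly K facilities open. One degenerate case is set apart: fewer than K facilities are allowed and even the first one has a negative net gain. There the published formula can be negative, and we show instead that the greedy solution is optimal. A single construction shows that, with suitable tie-breaking, the bound and its two a-priori consequences are attained.

## 1. Introduction

The greedy heuristic [7] for the K-facility location problem opens sites one at a time. Cornuéjols, Fisher and Nemhauser [4] proved that its suitably normalized error is at most $(1-1/K)^K$. Thizy [9, Proposition 1], extending work with Cornuéjols on 0-1 revenues [5], sharpened this to a bound calculated from the successive gains of the heuristic. Other instance-specific guarantees appear in [1, 2], but we know of no proof of Thizy's bound other than his own.

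That proof groups the iterations by gain and forms an auxiliary linear program. It exhibits primal and dual solutions, which are verified case by case in an appendix. It then reaches general data through four successive transformations of the problem. The proof given here needs none of these steps. One Lagrangian inequality handles general data directly, and one area calculation turns it into the bound.

Several ingredients are borrowed. The Lagrangian inequality goes back to [4] and is reproved below. Pricing revenue at the reciprocal of the greedy gain, and summing those prices by parts, come from the analyses of covering by Chvátal [3] and Wolsey [10]. Area comparisons for a greedy algorithm are used in [6]. Our contribution is to cut the staircase at a point where the bound can be read off. The widths of the strips to the right of the cut are, up to a common factor, the dual multipliers of [9], but there is no longer a dual system to verify.

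Sections 2 and 3 define the problem and the heuristic. Section 4 derives the Lagrangian inequality. Section 5 proves the bound, its tightness and two corollaries, and Section 6 concludes.

## 2. Problem formulation

There are $m\ge1$ demands, $n$ sites and an integer $K$ with $1\le K\le n$. The revenues $c_{ij}$ and fixed costs $f_j$ are arbitrary real numbers. The problem is:

$$\max\ \sum_{i=1}^m\sum_{j=1}^n c_{ij}x_{ij}-\sum_{j=1}^n f_jy_j \tag{1}$$

$$\sum_{j}x_{ij}=1\quad\text{for all } i \tag{2}$$

$$0\le x_{ij}\le y_j\le1\quad\text{for all } i,j \tag{3}$$

$$\sum_j y_j\le K \tag{4}$$

$$y_j\ \text{integer}\quad\text{for all } j. \tag{5}$$

Constraint (4) may also be imposed as an equality, and both versions are treated together. Let $z$ be the optimum of the relaxation (1)–(4), and put

$$F=\max_j f_j,\qquad u_i^1=\min_j c_{ij},\qquad z_R=\sum_i u_i^1-KF.$$

## 3. The greedy heuristic

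Write $a^+=\max(a,0)$. For $u\in\mathbb R^m$, the *gain* of site $j$ is

$$g_j(u)=F-f_j+\sum_i(c_{ij}-u_i)^+\ \ge 0.$$

Its net gain is $g_j(u)-F$. Starting from $J_1=\emptyset$ and $u^1$, iteration $k$ proceeds as follows.

a. Choose $j_k\notin J_k$ maximizing $g_j(u^k)$, and call the maximum $\rho_k$.

b. If (4) is an inequality, $k\ge2$ and $\rho_k<F$, reset $\rho_k=F$ and stop.

c. Otherwise open $j_k$: set $J_{k+1}=J_k\cup\{j_k\}$ and $u_i^{k+1}=\max(u_i^k,c_{ij_k})$. Stop if $k=K$.

Let $H$ be the last iteration and $z_G\le z$ the value of the solution found. If $H<K$, extend the sequence by $\rho_k=\rho_H=F$ for $H<k\le K$.

Opening $j_k$ increases $\sum_i u_i$ by $\rho_k-(F-f_{j_k})$. Hence, whenever $J_k$ is defined,

$$\sum_i u_i^k+\sum_{j\in J_k}(F-f_j)=\sum_i u_i^1+\rho_1+\dots+\rho_{k-1}. \tag{6}$$

The final set of sites therefore has value $\sum_i u_i^1+\sum_k(\rho_k-F)$, where the sum runs over the iterations that open a site. The remaining indices $k\le K$ have $\rho_k=F$, so

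$$z_G=z_R+\rho_1+\dots+\rho_K. \tag{7}$$

Call an instance *degenerate* if (4) is an inequality and $\rho_1<F$. The maxima in step a are nonincreasing, since $u^k$ grows and the set of candidates shrinks. In a nondegenerate instance the reset preserves this order, so

$$\rho_1\ge\dots\ge\rho_K\ge0,\qquad\text{and } \rho_K\ge F \text{ if (4) is an inequality.} \tag{8}$$

## 4. A Lagrangian inequality

Let $(x,y)$ be optimal for (1)–(4). For any $u$, Constraints (2) and (3) give $\sum_j c_{ij}x_{ij}\le u_i+\sum_j(c_{ij}-u_i)^+y_j$. Summing over $i$ yields

$$z\le\sum_i u_i+\sum_j\big(g_j(u)-F\big)y_j. \tag{9}$$

Define the *residuals* $r_k=z-z_R-(\rho_1+\dots+\rho_{k-1})$ for $k=1,\dots,K$.

**Lemma 1** (cf. [4]). In a nondegenerate instance, $r_k\le K\rho_k$ for $k=1,\dots,K$. In a degenerate instance, $z_G=z$.

*Proof.* Let the instance be nondegenerate, and take $u=u^k$ in (9) with $k\le H$. For $j\notin J_k$ we have $g_j(u^k)\le\rho_k$. For $j\in J_k$ we have $g_j(u^k)y_j=(F-f_j)y_j\le F-f_j$. Since $\rho_k\ge0$,

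$$z\le\sum_i u_i^k+\sum_{j\in J_k}(F-f_j)+(\rho_k-F)\sum_j y_j .$$

The last term is at most $K(\rho_k-F)$, because either $\sum_j y_j=K$ or $\rho_k\ge F$. Substituting (6) gives $r_k\le K\rho_k$. For $k>H$, we have $r_k\le r_H\le K\rho_H=K\rho_k$.

In a degenerate instance only $j_1$ is opened. Constraints (2) and (3) force $\sum_j y_j\ge1$, so (9) with $u=u^1$ gives $z\le\sum_i u_i^1+\rho_1-F=z_G$. □

## 5. Worst-case analysis of the heuristic

With the convention $0/0=1$ of [9], put

$$S_k=\sum_{l=k}^{H-1}\Big(1-\frac{\rho_{l+1}}{\rho_l}\Big)\qquad(1\le k\le H),$$

and let $h$ be the smallest index such that $S_h\le1$. It exists because $S_H=0$.

**Proposition 1** (Thizy [9]). For every nondegenerate instance, whether (4) is an inequality or an equality,

$$z-z_G\ \le\ \frac{\rho_H}{\rho_h}\,S_h\,(z-z_R). \tag{10}$$

For every degenerate instance, $z-z_G=0$.

*Proof.* The degenerate case is part of Lemma 1. Otherwise, recall that $\rho_K=\rho_H$ and that, by (7),

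$$r_k=(z-z_G)+\rho_k+\dots+\rho_K .$$

If $\rho_K=0$, then $z-z_G=r_K\le0$ by Lemma 1, and the right side of (10) is $0$. So assume $\rho_K>0$.

Put $t_0=0$ and $t_k=1/\rho_k$, a nondecreasing sequence by (8). Consider the staircase $r(t)=r_k$ for $t_{k-1}<t\le t_k$. The region under it is a stack of rectangles. One has height $z-z_G$ and width $t_K$. For each $k$ there is another of height $\rho_k$ and width $t_k$, and thus of area 1. Therefore

$$\int_0^{t_K}r(t)\,dt=\frac{z-z_G}{\rho_H}+K. \tag{11}$$

Cut the region at $\theta=S_ht_h$. Then $t_{h-1}\le\theta\le t_h$: indeed $0\le S_h\le1$, and if $h>1$, then $1<S_{h-1}=S_h+1-t_{h-1}/t_h$. To the left of $\theta$ use $r_k\le z-z_R$, and to the right use $r_k\le K\rho_k$:

$$\begin{aligned}\int_0^{t_K}r(t)\,dt&\le\theta(z-z_R)+K\rho_h(t_h-\theta)+K\sum_{k=h+1}^{K}\rho_k(t_k-t_{k-1})\\&=\theta(z-z_R)+K(1-S_h)+KS_h .\end{aligned}$$

Comparing with (11), $K$ cancels and (10) remains. □

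Bound (10) is Bound (16) of [9] with the denominator cleared. Degenerate instances are not set apart in [9], but they have to be. For $K\ge2$ they have $H=2$ and $\rho_2=F>\rho_1$, which makes the factor in (10) negative or undefined. For example, take $m=n=K=2$, $(c_{ij})$ the identity matrix and $f_1=f_2=2$. The factor is $-2$, while $z=z_G=-1$ and $z_R=-4$. Proposition 1 thus covers every case in which the published inequality holds, and gives the exact gap in the others.

The statement in [9] also asserts that the bound is attained. The next construction adapts the example of [5] reproduced there.

**Proposition 2.** Let $a_1>\dots>a_q>0$ be integers such that $S=\sum_{p<q}(1-a_{p+1}/a_p)<1$. Let $K\ge2$ be such that $s_p=K(1-a_{p+1}/a_p)$ is an integer for each $p<q$. Then there is an instance with zero fixed costs and 0-1 revenues, at most $a_1$ of them nonzero per site, on which a suitable choice among ties gives equality in (10), with

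$$\frac{z-z_G}{z-z_R}=\frac{a_q}{a_1}\,S .$$

*Proof.* Put $s_q=K(1-S)$, a positive integer, so that $s_1+\dots+s_q=K$. The demands are the cells of an array with $a_1$ rows and $K$ columns. Each site is a set of cells, and has revenue 1 on those cells and 0 elsewhere.

The $K$ columns are sites. To obtain $K$ more, read the array row by row and cut off consecutive blocks: $s_1$ blocks of size $a_1$, then $s_2$ of size $a_2$, and so on. Since $s_pa_p=K(a_p-a_{p+1})$ for $p<q$, the blocks larger than $a_p$ fill exactly $a_1-a_p$ rows. The last blocks fit because $s_q\le K$.

Each cell lies in at most two of the $2K$ sites, so $z_R=0$. The columns cover every cell, so $z=Ka_1$. Once the blocks larger than $a_p$ are open, no site gains more than $a_p$. The heuristic may therefore open the blocks in order. This gives $H=K$, $S_1=S$, $h=1$ and $z-z_G=(K-s_q)a_q=KSa_q$. □

The two a-priori bounds derived in [9] also follow quickly. In both proofs we may assume that the instance is nondegenerate and $\rho_H>0$, since otherwise $z=z_G$.

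**Corollary 1** [4]. For every instance, $z-z_G\le(1-1/K)^K(z-z_R)$. For each $K$, equality is attained with suitable tie-breaking.

*Proof.* Put $\sigma_l=1$ for $l<h$ and $\sigma_l=\rho_{l+1}/\rho_l$ for $h\le l<K$. The factor in (10) is the product of the $K$ nonnegative numbers $\sigma_1,\dots,\sigma_{K-1}$ and $\sum_l(1-\sigma_l)$. These add up to $K-1$, so the arithmetic-geometric mean inequality gives the bound. For $K=1$ both sides vanish. For $K\ge2$, apply Proposition 2 with $a_p=K^{K-p}(K-1)^{p-1}$ for $p=1,\dots,K$. □

**Corollary 2** [5, 9]. Suppose the fixed costs are zero and the revenues are 0 or 1, with at most $d\ge1$ ones per site. Let $\delta\ge0$ be the smallest integer such that $\frac1{\delta+1}+\dots+\frac1d\le1$. Then

$$z-z_G\le\frac\delta d\Big(\frac1{\delta+1}+\dots+\frac1d\Big)(z-z_R).$$

For each $d$, equality is attained for some $K$ with suitable tie-breaking.

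*Proof.* For integers $0\le a\le b$ with $b\ge1$, let $\phi(a,b)=\frac ab\big(\frac1{a+1}+\dots+\frac1b\big)$. The gains are integers not exceeding $d$, and $1-\frac ab\le\frac1{a+1}+\dots+\frac1b$. Hence the factor in (10) is at most $\phi(\rho_H,\rho_h)$. Expanding the definition gives

$$\phi(a,b)=\Big(1-\frac ab\Big)\phi(a,b+1)+\frac ab\,\phi(a+1,b+1),$$

$$\phi(a+1,d)-\phi(a,d)=\frac1d\Big(\frac1{a+1}+\dots+\frac1d-1\Big)\qquad(a<d).$$

By the first identity, $\max_a\phi(a,b)$ is nondecreasing in $b$. By the second, $\max_a\phi(a,d)=\phi(\delta,d)$. This proves the bound.

For tightness, if the sum defining $\delta$ equals 1, first replace $\delta$ by $\delta+1$, which leaves $\phi(\delta,d)$ unchanged. Then apply Proposition 2 to the sequence $d,d-1,\dots,\delta$ with $K=(d+1)!$. □

## 6. Conclusion

The ex-post bound compares two expressions for one area, and the index $h$ marks the place where the part to the right of the cut is bounded by exactly $K$. The calculation uses only (7), the monotonicity and nonnegativity of the gains, and $r_k\le K\rho_k$. These properties also hold for the greedy maximization of a nondecreasing submodular function over sets of at most $K$ elements [8], with $z$ the optimum and $z_R$ the value of the empty set. The same proof therefore gives (10) in that setting, with $H=K$.

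## References

[1] E. Balkanski, S. Qian and Y. Singer, Instance Specific Approximations for Submodular Maximization. arXiv:2102.11911 (2021).

[2] D. Chakrabarty and L. Cote, A Primal-Dual Analysis of Monotone Submodular Maximization. arXiv:2311.07808 (2023).

[3] V. Chvátal, A Greedy Heuristic for the Set-Covering Problem. *Math. Oper. Res.* **4** (1979) 233–235.

[4] G. Cornuéjols, M.L. Fisher and G.L. Nemhauser, Location of Bank Accounts to Optimize Float: An Analytic Study of Exact and Approximate Algorithms. *Management Sci.* **23** (1977) 789–810; Note, **25** (1979) 808–809.

[5] G. Cornuéjols and J.-M. Thizy, *Location Problems, Set Covering Problems and the Greedy Algorithm*. Working paper 25-80-81, Carnegie-Mellon University (1981), as reported in [9].

[6] U. Feige, L. Lovász and P. Tetali, Approximating Min Sum Set Cover. *Algorithmica* **40** (2004) 219–234.

[7] A.A. Kuehn and M.J. Hamburger, A Heuristic Program for Locating Warehouses. *Management Sci.* **9** (1963) 643–666.

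[8] G.L. Nemhauser, L.A. Wolsey and M.L. Fisher, An Analysis of Approximations for Maximizing Submodular Set Functions-I. *Math. Program.* **14** (1978) 265–294.

[9] J.-M. Thizy, An Ex-Post Bound on the Greedy Heuristic for the Uncapacitated Facility Location Problem. *RAIRO Oper. Res.* **40** (2006) 143–167.

[10] L.A. Wolsey, An Analysis of the Greedy Algorithm for the Submodular Set Covering Problem. *Combinatorica* **2** (1982) 385–393.
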